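# The Smoothing Norm in the Simplified Regularization of Volterra Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing an $r$th derivative on $[0,1]$ amounts to solving a Volterra equation $Kf=g$. For symmetric positive definite $K$, Cullum replaced the Tikhonov equation $(K^*K+\alpha B)f=K^*g$ by $(K+\alpha B)f=g$. Here $B$ is generated, with natural boundary conditions, by a smoothing norm $\sum m_j\|f^{(j)}\|^2$. We ask which norms permit the same simplification for differentiation. If $r\le2$, every norm of order at least one does. If $r\ge3$, no norm of finite order does, even for exact data. However, both of Cullum's norms of infinite order do, for every $r$, and the inverse of $K+\alpha B$ is then $O(|\ln\alpha|^{3r})$ as $\alpha\downarrow0$. For $r\ge3$ and $m_j=c^j/(j!)^{2s}$, the inverse is bounded by a power of $|\ln\alpha|$ if and only if $s\le1$. With a suitable norm, the positive result extends to analytic Volterra kernels whose leading coefficient on the diagonal is positive.

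**1. Introduction.** The $r$th derivative $f$ of a function $g$ that vanishes to order $r$ at $0$ satisfies

$$Kf(t)\equiv\int_0^t\frac{(t-\tau)^{r-1}}{(r-1)!}f(\tau)\,d\tau=g(t),\qquad 0\le t\le1. \tag{1}$$

Cullum [1] studied how the Tikhonov regularization [2] of this and other equations depends on the smoothing norm

$$\Omega(f)=\sum_{j\ge0}m_j\|f^{(j)}\|^2,\qquad m_j\ge0. \tag{2}$$

Functions are real, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(0,1)$. We take $m_0=1$ and assume that some other $m_j$ is positive. The *order* of $\Omega$ is the supremum of the $j$ with $m_j>0$. The functions with $\Omega(f)<\infty$ form a Hilbert space $V$, with inner product $\Omega(f,u)$. It embeds continuously in $H^1$, and so compactly in $L_2$. Let $B$ be the selfadjoint operator of this form; thus $B$ carries the natural boundary conditions.

Tikhonov's method leads to the Euler equation

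$$(K^*K+\alpha B)f=K^*g. \tag{3}$$

Theorem 13 of [1] shows that for a symmetric positive definite $K$ one may solve instead

$$(K+\alpha B)f=g, \tag{4}$$

which avoids squaring the singular values. Differentiation, the example treated in most detail in [1], is not covered. The operator in (1) is not symmetric, and for $r\ge2$ the form $(Kf,f)$ takes both signs. Can the choice of $\Omega$ make up for this?

Write $R_\alpha=(K+\alpha B)^{-1}$. Since $B^{-1}$ is compact, $R_\alpha$ exists as soon as $K+\alpha B$ or its adjoint is injective. Otherwise we put $\|R_\alpha\|=\infty$. We use $\|R_\alpha\|$ to measure the condition of (4).

*Definition 1.* The problems (4) form a *regularizing family* if $R_\alpha$ exists for all small $\alpha>0$, and $R_\alpha Kf_0\to f_0$ in $L_2$ as $\alpha\downarrow0$ for every $f_0\in V$.

*Definition 2.* $\Omega$ has *index* $s>0$ if every $m_j$ is positive and the numbers $\mu_j=(m_j/m_{j+1})^{1/2}$ satisfy $\mu_j/\mu_{j-1}=1+s/j+O(j^{-2})$. Then $\mu_j\sim j^s/\rho$ for some $\rho>0$.

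The weights $c^j/(j!)^{2s}$ have index $s$. The two exponential norms of [1] are

$$\Omega_\infty^c(f)=\sum\frac{c^{2j}}{(2j)!}\|f^{(j)}\|^2,\qquad \bar\Omega_\infty^c(f)=\sum\frac{c^j}{j!}\|f^{(j)}\|^2 .$$

The first has index $1$, with $\rho=c/2$. The second has index $1/2$.

With $B=I$, (4) is the method of Lavrentiev [3]. Its theory rests on accretivity or on a resolvent bound along the negative axis; see Hofmann, Kaltenbacher and Resmerita [4] and Plato [5]. For (1) with $r\ge3$ that resolvent grows exponentially. Lamm [6] surveys the special methods that have been devised for Volterra equations. George and Nair [7] allow an unbounded $B$ in a Hilbert scale, but require $K$ to be positive and selfadjoint. We know of no earlier convergence theorem for (1), $r\ge2$, with (4) and a norm (2).

Section 2 shows that for $r\le2$ every norm (2) gives a regularizing family. Section 3 contains the main result: a norm of index $s\le1$ gives a regularizing family for every $r$, with $\|R_\alpha\|=O(|\ln\alpha|^{3r})$. Section 4 extends this, for $s=1$, to analytic Volterra kernels with a positive leading coefficient.

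Section 5 shows that the restriction $s\le1$ is sharp when $r\ge3$. For $s>1$ the condition exceeds every power of $|\ln\alpha|$. For $s>2$, and for every norm of finite order, convergence itself fails. We do not decide whether there is convergence when $r\ge3$ and $1<s\le2$.

The letters $C$ and $c_1$ denote positive constants, independent of $\alpha$, which may change from line to line. We write $D=d/dt$. Except in Lemma 1 and Section 4, $K$ is the operator in (1).

**2. First and Second Derivatives.** Let $f(\alpha,\epsilon)$ solve (4) when $\|g-Kf_0\|\le\epsilon$. Put

$$h_\alpha=f(\alpha,0)-f_0,\qquad d(\alpha)=\sup\{\|h_\alpha\|:\Omega(f_0)\le1\}.$$

**LEMMA 1.** *If $K$ is any bounded operator and $R_\alpha$ exists, then*

$$\alpha\|R_\alpha\|\le d(\alpha)=\alpha\sup_{\|y\|\le1}\Omega(R_\alpha^*y)^{1/2}, \tag{5}$$

$$\|f(\alpha,\epsilon)-f_0\|\le C(1+\|R_\alpha\|)\big(\epsilon+\sqrt{\alpha\,\Omega(f_0)}\big). \tag{6}$$

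*Proof.* For $u\in V$ we have $(Kh_\alpha,u)+\alpha\Omega(h_\alpha,u)=-\alpha\Omega(f_0,u)$. With $u=R_\alpha^*y$ this reads $(h_\alpha,y)=-\alpha\Omega(f_0,u)$, which gives (5). For the same $u$,

$$\alpha\Omega(u)=(y,u)-(K^*u,u)\le C(1+\|R_\alpha\|)^2\|y\|^2 .$$

Since the noise contributes at most $\epsilon\|R_\alpha\|$ to the error, (6) follows. Q.E.D.

**THEOREM 1.** *Let $r=1$ or $2$. For every norm (2), $R_\alpha$ exists for all $\alpha>0$, and (4) is a regularizing family.*

*Proof.* Suppose $(K^*+\alpha B)f=y$. We claim that

$$\alpha\,\Omega(f)^{1/2}\le C\|y\|. \tag{7}$$

For $r=1$ this follows from $(K^*f,f)=\frac12(\int f)^2\ge0$.

For $r=2$ we use the Rellich multiplier $u=(tf)'$. With $F(t)=\int_t^1f$,

$$(K^*f,u)=(F,tf)=\tfrac12\|F\|^2\ge0.$$

For $0<\delta<1$ the function $f_\delta(t)=\delta f(\delta t)$ satisfies $\Omega(f_\delta)\le\delta\,\Omega(f)$. Hence $(Bf,f-f_\delta)\ge(1-\sqrt\delta)\,\Omega(f)$. Dividing by $1-\delta$ and letting $\delta\uparrow1$ gives $(Bf,u)\ge\frac12\Omega(f)$. Therefore

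$$\tfrac12\alpha\,\Omega(f)\le(y,u)\le C\|y\|\,\Omega(f)^{1/2},$$

which is (7).

Thus $R_\alpha$ exists, and $d(\alpha)\le C$ by (5). It now suffices to prove convergence for $f_0$ in the domain of $B$, which is dense in $V$. The reflection $t\to1-t$ preserves $\Omega$ and exchanges $K$ with $K^*$, so (7) also holds for $f=R_\alpha y$. Hence $h_\alpha=-\alpha R_\alpha Bf_0$ is bounded in $V$. For each $u\in V$,

$$(Kh_\alpha,u)=-\alpha\Omega(h_\alpha+f_0,u)\to0.$$

As $K$ is injective, $h_\alpha\to0$ weakly in $V$, and so strongly in $L_2$. Q.E.D.

**3. Exponential Norms.**

**THEOREM 2.** *Let $r\ge1$ and let $\Omega$ have index $s\le1$. For all sufficiently small $\alpha$,*

$$\|R_\alpha\|\le C|\ln\alpha|^{3r}. \tag{8}$$

*Hence (4) is a regularizing family. If $\Omega(f_0)\le1$, $\epsilon$ is small and $\alpha=\epsilon^2$, then*

$$\|f(\alpha,\epsilon)-f_0\|\le C\epsilon|\ln\epsilon|^{3r}.$$

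*Comments.* The theorem applies to $\Omega_\infty^c$ and $\bar\Omega_\infty^c$ for every $c>0$. We will multiply the adjoint equation by $u=D^r(wf)$, where $w$ vanishes to order $r$ at $0$. Then $Ku=wf$, so the term containing $K$ is positive whenever $w$ is. The work lies in choosing $w$ so that $\Omega(f,u)$ is also essentially positive. For $s=1$ the choice is dictated by the shape of the region in which the members of $V$ are analytic.

For real $\beta$ put

$$[f]_\beta^2=\sum_j(j+1)^\beta m_j\|f^{(j)}\|^2 .$$

Let $\Omega_N$ be the sum (2) over $j\le N$, and let $B_N$ be its operator. We use the monotone convergence theorem for forms, Simon [8]: if closed nonnegative forms increase to a densely defined form, their resolvents converge strongly to that of the limit. Thus $B_N^{-1}\to B^{-1}$ strongly.

The first lemma shows that our multiplier lies in $V$. Its proof imitates the basic $L_2$ estimate for $\bar\partial$; see Hörmander [9].

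**LEMMA 2.** *Let $\Omega$ have index $s>0$. If $f$ is in the domain of $B$, then $[f]_\beta<\infty$ for every $\beta>0$.*

*Proof.* Let $y=Bf$, $f_N=B_N^{-1}y$, and $X_j=\sqrt{m_j}f_N^{(j)}$ for $0\le j\le N$. Then $\|X_j\|\le\|y\|$, and $X_j'=\mu_jX_{j+1}$ for $j<N$. Put $a_j=(j+1)^\beta$ and $T=\sum_{j\le N}a_j\|X_j\|^2$. Since $f_N\to f$, it suffices to bound $T$ independently of $N$.

Define $Y_0,\dots,Y_N$ by $Y_j(0)=0$ and

$$Y_0'=y-X_0,\qquad Y_j'=-X_j-\mu_{j-1}Y_{j-1}\quad(j\ge1). \tag{9}$$

For each fixed $j$ we have $\|Y_j\|+\|Y_j'\|\le C_j\|y\|$, uniformly in $N$. Insert (9) into $\Omega_N(f_N,u)=(y,u)$ and integrate by parts. For every smooth $u$ this gives

$$\sum_{j\le N}\sqrt{m_j}\,Y_j(1)u^{(j)}(1)=\sqrt{m_N}\,(Y_N,u^{(N+1)}).$$

Hence $Y_N=0$, and every $Y_j$ vanishes at both endpoints.

For $j\ge1$ we therefore have

$$\begin{aligned}a_j\|X_j\|^2&=a_j\|Y_j'\|^2+a_j\mu_{j-1}^2\|Y_{j-1}\|^2-2a_j\mu_{j-1}(Y_j,Y_{j-1}')\\&\ge a_j\|Y_j'\|^2-a_{j-1}\|Y_{j-1}'\|^2+a_j\mu_{j-1}^2\|Y_{j-1}\|^2-\frac{a_j^2}{a_{j-1}}\mu_{j-1}^2\|Y_j\|^2 .\end{aligned}$$

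Sum over $j$. The derivative terms telescope, and the coefficient of $\|Y_j\|^2$ is $a_{j+1}\mu_j^2(2s/j+O(j^{-2}))$. Thus

$$\sum_{j=1}^N j^{-1}a_j\mu_{j-1}^2\|Y_{j-1}\|^2\le C(T+\|y\|^2). \tag{10}$$

Next, (9) and the relation $(X_j,Y_j')=-\mu_j(X_{j+1},Y_j)$, $j<N$, give

$$T=(X_0,y)-\sum_{j=1}^N(a_j-a_{j-1})\mu_{j-1}(X_j,Y_{j-1}).$$

Here $a_j-a_{j-1}\le Ca_j/j$. By (10) and the Schwarz inequality, the terms with $j>J$ total at most $CJ^{-1/2}(T+\|y\|^2)$. The others total at most $C_J\|y\|^2$. A large fixed $J$ yields $T\le C\|y\|^2$. Q.E.D.

The second lemma is an inequality of Gårding type.

**LEMMA 3.** *Let $\Omega$ have index $s\le1$. There is a real polynomial $w$, with $w(t)/t^r$ a polynomial that is positive on $[0,1]$, for which the following holds. If every $[f]_\beta$ is finite, then $D^r(wf)\in V$ and*

$$\Omega\big(f,D^r(wf)\big)\ge c_1[f]_r^2-C\|f\|^2. \tag{11}$$

*Proof.* Put $X_j=\sqrt{m_j}f^{(j)}$ and $Z_j=(j+1)^{r/2}X_j$, with $Z_j=0$ for $j<0$. Call an expression *negligible* if, for every $\eta>0$, its modulus is at most $\eta[f]_r^2+C_\eta\|f\|^2$.

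By the interpolation inequality for intermediate derivatives, each single $\|Z_j\|^2$ is negligible. So is $\sum_j(\varepsilon_jZ_j,Z_{j+l})$, if $l$ is fixed and the bounded functions $\varepsilon_j$ tend uniformly to $0$. We write $\approx$ for equality up to a negligible term.

For any polynomial $w$, Leibniz's rule gives

$$\sqrt{m_j}\,D^{j+r}(wf)=\sum_i c_{ji}\frac{w^{(i)}}{i!}X_{j+r-i}, \tag{12}$$

where, for fixed $i$ and $j\to\infty$,

$$c_{ji}=\frac{(j+r)!}{(j+r-i)!}\Big(\frac{m_j}{m_{j+r-i}}\Big)^{1/2}\sim j^i(j^s/\rho)^{r-i}.$$

In particular $D^r(wf)\in V$.

*Part a. Index $s<1$.* Take $w=t^r$. Then $c_{jr}\sim j^r$, and $c_{ji}=o(j^r)$ for $i<r$. Hence $\Omega(f,D^r(wf))\approx[f]_r^2$, which proves (11).

*Part b. Index $1$: the choice of $w$.* Let $S_\rho$ be the set of complex $z$ with $\operatorname{dist}(z,[0,1])\le\rho$. Let $\nu(z)$ be the outer unit normal on its boundary. Since $S_\rho$ is convex and $0$ is an interior point, $\vartheta(z)=\arg(\nu(z)/z)$ is continuous, with values in $(-\pi/2,\pi/2)$. Also $\vartheta(\bar z)=-\vartheta(z)$.

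A continuous real function on a Jordan curve is a uniform limit of harmonic polynomials, Walsh [10]. So there is a polynomial $H$ with $|\operatorname{Im}H-\vartheta|<\pi/(4r)$ on $\partial S_\rho$. Averaging $H(z)$ with $\overline{H(\bar z)}$, we may assume that its coefficients are real. Let $v$ be $z$ times a sufficiently long Taylor section of $e^H$. Then $v(t)/t>0$ on $[0,1]$, and $|\arg(v/\nu)|<\pi/(2r)$ on $\partial S_\rho$. Set $w=v^r$ and

$$\sigma(t,\theta)=\operatorname{Re}\big[w(t+\rho e^{i\theta})(\rho e^{i\theta})^{-r}\big].$$

The point $t+\rho e^{i\theta}$ lies on $\partial S_\rho$, with normal $e^{i\theta}$, in three cases:

$$\cos\theta=0;\qquad t=1,\ \cos\theta\ge0;\qquad t=0,\ \cos\theta\le0. \tag{13}$$

In these cases $\sigma>0$.

We claim that there is a real polynomial $q$ in $t$ and $\cos\theta$ such that

$$\sigma-q\cos\theta>0\ \text{ for all }0\le t\le1\text{ and all }\theta,\qquad q(0,\theta)<0<q(1,\theta). \tag{14}$$

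Near any one point, a constant $q$ satisfies those inequalities of (14) that apply there. At a point of (13), take a small constant of the required sign. At any other point, take a large constant whose sign is opposite to that of $\cos\theta$; at $t=0$ and $t=1$ this is again the required sign. The conditions are convex, and $\sigma$ is even in $\theta$. A partition of unity in $(t,\cos\theta)$, followed by polynomial approximation, produces $q$.

*Part c. Index $1$: the estimate.* For a function $\phi(t,\theta)$ put

$$\langle\phi\rangle=\frac1{2\pi}\int_0^1\!\!\int_0^{2\pi}\phi\,\Big|\sum_jZ_j(t)e^{ij\theta}\Big|^2d\theta\,dt .$$

Then $\langle a(t)\cos l\theta\rangle=\sum_j(aZ_j,Z_{j+l})$ and $\langle1\rangle=[f]_r^2$. Since $c_{ji}\sim j^r\rho^{i-r}$, formula (12) and Taylor's formula for $w$ give

$$\Omega\big(f,D^r(wf)\big)\approx\langle\sigma\rangle. \tag{15}$$

Write $q=\sum_{l\ge0}q_l(t)\cos l\theta$, and let

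$$Q(t)=\frac1{2\pi}\int_0^{2\pi}q\,\Big|\sum_j\frac{Z_je^{ij\theta}}{\sqrt{j+1}}\Big|^2d\theta=\sum_lq_l\sum_j\frac{Z_jZ_{j+l}}{\sqrt{(j+1)(j+l+1)}} .$$

The series and its derivative converge uniformly, because every $[f]_\beta$ is finite. By (14), $Q(1)-Q(0)\ge0$.

On the other hand, $Z_j'=(j+1)(\rho^{-1}+o(1))Z_{j+1}$, and the terms of $Q'$ that contain $q_l'$ have negligible integrals. Hence

$$Q(1)-Q(0)\approx\frac1\rho\sum_l\big\langle q_l\,[\cos(l-1)\theta+\cos(l+1)\theta]\big\rangle=\frac2\rho\langle q\cos\theta\rangle .$$

Combining this with (15), we obtain

$$\Omega\big(f,D^r(wf)\big)\approx\langle\sigma-q\cos\theta\rangle+\tfrac12\rho\,(Q(1)-Q(0)).$$

By (14), the right side is at least $c_1[f]_r^2$. This proves (11). Q.E.D.

*Proof of Theorem 2.* Suppose $(K^*+\alpha B)f=y$, and let $u=D^r(wf)$. By Lemmas 2 and 3, $u\in V$. Since $Ku=wf$,

$$(wf,f)+\alpha\,\Omega(f,u)=(y,u).$$

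The embedding of $V$ in $L_2$ is compact and $w>0$ on $(0,1]$. Hence $\|f\|^2\le\eta\,\Omega(f)+C_\eta(wf,f)$ for every $\eta>0$. Using this in (11), we find for small $\alpha$ that

$$E^2\equiv(wf,f)+\alpha\,\Omega(f)\le C\|y\|\,\|wf\|_{H^r}. \tag{16}$$

Since $s\le1$, we have $\|f^{(j)}\|\le C^jj!\,\Omega(f)^{1/2}$. So $f$ is analytic, and bounded by $C\,\Omega(f)^{1/2}$, in a fixed complex neighborhood of $[0,1]$. By Bernstein's theorem on geometric approximation, there are an integer $n\le C|\ln\alpha|$ and a polynomial $\phi$ of degree at most $n$ with

$$\|f-\phi\|_{H^r}\le C\sqrt{\alpha\,\Omega(f)}\le CE.$$

In particular $(w\phi,\phi)\le CE^2$.

Polynomials of degree at most $n$ satisfy $\|\phi'\|\le Cn^2\|\phi\|$; see Hille, Szegő and Tamarkin [11]. Applying this repeatedly to $w\phi$, we get $\|wf\|_{H^r}\le Cn^{2r}E$. Then (16) gives $E\le Cn^{2r}\|y\|$.

Finally, the Legendre expansion gives

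$$\max_{[0,1]}|\phi|\le(n+1)\|\phi\|. \tag{17}$$

So the interval $0\le t\le\frac12(n+1)^{-2}$ carries at most half of $\|\phi\|^2$, whence $\|\phi\|^2\le Cn^{2r}(w\phi,\phi)$. Therefore

$$\|f\|\le Cn^rE\le Cn^{3r}\|y\|.$$

This proves that $R_\alpha$ exists and satisfies (8). The remaining assertions follow from (6). Q.E.D.

For index $1$, the next theorem shows that (4) has a smaller inverse than (3), and that its error is optimal up to a logarithmic factor.

**THEOREM 3.** *Let $\Omega$ have index $1$. For small $\alpha$,*

$$\|(K^*K+\alpha B)^{-1}\|\ge c_1|\ln\alpha|^{4r}.$$

*For small $\epsilon$, every method of solving (1) has a worst case error of at least $c_1\epsilon|\ln\epsilon|^{2r}$ over $\Omega(f_0)\le1$.*

*Proof.* Let $L_i$ be the Legendre polynomials on $[0,1]$, with $L_i(1)=1$. Put

$$u=t^r\sum_{i\le n}(2i+1)L_i,\qquad f=u^{(r)}.$$

Then $Kf=u$ and $\|u\|\le n+1$. All derivatives of $L_i$ are nonnegative at $1$, and $L_i^{(r)}(1)\ge c_1i^{2r}$ for $i\ge r$. Hence $f(1)\ge c_1n^{2r+2}$, and (17) gives $\|Kf\|\le Cn^{-2r}\|f\|$.

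A polynomial $f$ of degree $n$ is bounded by $C^n\|f\|$ on $S_{2\rho}$. By Cauchy's estimates, $\Omega(f)\le C^n\|f\|^2$. If $n$ is the integer part of a small multiple of $|\ln\alpha|$, it follows that

$$\|Kf\|^2+\alpha\,\Omega(f)\le C|\ln\alpha|^{-4r}\|f\|^2.$$

This is the first assertion. For the second, take $\alpha=\epsilon^2$ and scale $f$ so that the left side equals $\epsilon^2$. Both $f$ and $-f$ are then consistent with the data $g=0$. Q.E.D.

**4. General Volterra Equations.** In this section

$$Kf(t)=\int_0^t\frac{(t-\tau)^{r-1}}{(r-1)!}\,\kappa(t,\tau)f(\tau)\,d\tau ,$$

where $\kappa$ is real on $[0,1]^2$.

**THEOREM 4.** *Let $\Omega$ have index $1$, and let $U$ be a convex open set containing $S_\rho$. Suppose that $\kappa$ is holomorphic in $U\times U$, and that $a(z)=\kappa(z,z)$ has no zeros in $U$ and is positive on $[0,1]$. Then the conclusions of Theorem 2 hold for $K$.*

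*Comments.* Let $\kappa$ be any real analytic function on $[0,1]^2$ that is positive on the diagonal. The hypotheses then hold for $\Omega_\infty^c$ once $c$ is small enough. This is why we needed Lemma 3 for arbitrarily small $\rho$.

*Proof of Theorem 4.* Choose $\rho<\rho'<\rho''$ with $S_{\rho''}\subset U$. Let $I_1$ denote integration from $0$. For every real $\beta$,

$$[f']_\beta\le C[f]_{\beta+2},\qquad[I_1f]_{\beta+2}\le C[f]_\beta,\qquad[\phi f]_\beta\le C\max_{S_{\rho'}}|\phi|\;[f]_\beta, \tag{18}$$

where $\phi$ is holomorphic near $S_{\rho'}$. The first two inequalities follow from $\mu_j\sim j/\rho$. For the third, write

$$\sqrt{m_j}\,(\phi f)^{(j)}=\sum_{i\le j}\frac{\phi^{(i)}}{i!}\Big(\prod_{l=j-i}^{j-1}\frac{l+1}{\mu_l}\Big)X_{j-i}.$$

Cauchy's estimates and $(l+1)/\mu_l\to\rho$ show that the coefficients decay geometrically in $i$, uniformly in $j$. The weights cost at most a factor $(i+1)^{|\beta|/2}$, so Young's inequality applies.

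Let $(K^*+\alpha B)f=y$, and take $w$ from Lemma 3. We solve $Ku=awf$. Differentiating $r$ times gives an equation of the second kind, whose solution is

$$u=(I+\Gamma)\,a^{-1}D^r(awf).$$

Here $\Gamma$ is a Volterra operator. Its kernel is holomorphic in $U\times U$, as one sees by integrating along segments in the Neumann series. By Cauchy's formula,

$$\Gamma(t,\tau)=\frac1{2\pi i}\oint_{\partial S_{\rho''}}\frac{\Gamma(t,\zeta)}{\zeta-\tau}\,d\zeta .$$

So $\Gamma$ is an integral of operators of the form $\phi_1I_1\phi_2$, and (18) yields $[\Gamma f]_{\beta+2}\le C[f]_\beta$.

By Lemma 2 and (18), $u\in V$. Moreover,

$$u=D^r(wf)+u_1,\qquad [u_1]_{-r}\le C[f]_{r-2}.$$

Hence $|\Omega(f,u_1)|\le C[f]_r[f]_{r-2}$ is negligible, and (11) holds with $u$ in place of $D^r(wf)$. Also

$$(K^*f,u)=(awf,f)\ge c_1(wf,f),\qquad \|u\|\le C\|wf\|_{H^r}.$$

We obtain (16) again. The rest of the proof of Theorem 2 does not involve the form of $K$. Q.E.D.

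**5. Norms of Finite Order or Large Index.** We return to the operator (1).

**THEOREM 5.** *Let $r\ge3$, and let $\alpha$ be sufficiently small.*

(a) *If $\Omega$ has finite order $p$, then $\|R_\alpha\|\ge\exp(c_1\alpha^{-1/(2p+r)})$.*

(b) *If $\Omega$ has index $s>1$, then $\|R_\alpha\|\ge\exp(c_1|\ln\alpha|^{s-1})$.*

*In case* (a), *and in case* (b) *with $s>2$, the family (4) is not regularizing. Indeed, along any sequence $\alpha\downarrow0$ for which $R_\alpha$ exists, $\|h_\alpha\|$ is unbounded for all $f_0$ in a dense $G_\delta$ subset of $V$.*

*Comments.* The cause is a nonzero winding number, as for the exponentially large resolvents of Toeplitz matrices in Reichel and Trefethen [12]. To reach (b) we must make this argument uniform in the order of the norm.

*Proof of Theorem 5.* The last assertion follows from (a), (b), (5) and the Banach–Steinhaus theorem, since $d(\alpha)\to\infty$ in the cases named.*Part a. Reduction to finite order.* In case (a) put $N=p$ and $s=\infty$. In case (b) let $N\ge1$ be arbitrary. Set $P(\omega)=\sum_{j\le N}m_j\omega^{2j}$, and define $k>0$ by $\alpha k^rP(k)=1$. We will prove, with constants independent of $N$, that for large $k$

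$$\|(K+\alpha B_N)^{-1}\|\ge\exp(c_1k^{1-1/s}). \tag{19}$$

In case (a), $k\ge c_1\alpha^{-1/(2p+r)}$, so (19) suffices.

In case (b), $\mu_j\ge c_1(j+1)^s$. Hence $P(\omega)\le\exp(C\omega^{1/s})$ and $k\ge c_1|\ln\alpha|^s$. The compact operators $B_N^{-1}$ decrease to $B^{-1}$, so they converge in norm, by Dini's theorem on the weakly compact unit ball. If $R_\alpha=(\alpha+B^{-1}K)^{-1}B^{-1}$ exists, it is therefore the norm limit of $(K+\alpha B_N)^{-1}$. So (19) implies (b).

*Part b. The zeros of the symbol.* Let

$$\Delta(z)=1+\alpha(-z)^rP(iz),\qquad\gamma=\eta k^{1-1/s},$$

where $\eta>0$ will be small and fixed. We may assume $\gamma\ge1$. Consider the line $\operatorname{Re}z=-\gamma$. By symmetry it suffices to treat its upper half, where $z=i\omega e^{i\theta}$ with $\omega=|z|$, $0<\theta\le\pi/2$ and $\sin\theta=\gamma/\omega$. There

$$\Delta=1+(-i)^r\lambda\Sigma,\qquad\lambda=\alpha\omega^rP(\omega),\qquad\Sigma=\sum_j\pi_je^{i(2j+r)\theta},$$

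and the numbers $\pi_j=m_j\omega^{2j}/P(\omega)$, $j\le N$, sum to $1$.

If $\omega\le k/2$, then $|\Delta-1|\le\lambda\le1/8$.

If $\omega\ge k/2$, then $\theta\le\pi\eta\,\omega^{-1/s}$. There is an integer $J\le C\omega^{1/s}$ such that $\pi_{j+1}\le\pi_j/4$ for all $j\ge J$. Hence the moments $M_l=\sum\pi_j(2j+r)^l$ satisfy

$$3\le M_1\le C\omega^{1/s},\qquad M_3\le C\omega^{2/s}M_1.$$

For small $\eta$ it follows that $\theta\le1/2$ and

$$|\Sigma-1|\le\theta M_1\le\tfrac12,\qquad\operatorname{Im}\Sigma\ge\theta M_1-\theta^3M_3/6\ge\theta .$$

Thus $|\operatorname{Im}\Delta|\ge\lambda\theta$, whatever the value of $r$.

We draw two conclusions. First, $\Delta$ avoids $(-\infty,0]$ on the whole line, so its argument changes by at most $2\pi$. If $\Delta$ has $n_-$ zeros to the left of the line and $n_+$ to the right, then $|n_--n_+|\le2$. Since $n_-+n_+=2N+r$ and $r\ge3$,

$$n_-\ge N+1. \tag{20}$$

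Second, $|\Delta|\ge(1+\lambda)/5$ when $\lambda\le1/2$ or $\lambda\ge4$. In the remaining range we have $k/2\le\omega\le2k$, so $|\Delta|\ge\lambda\theta\ge1/(4k)$. Also $\omega^r\le k^r(1+\lambda)$. Therefore, on the whole line,

$$|\Delta(z)|\ge c_1k^{-r-1}|z|^r\big(1+\alpha P(|z|)\big). \tag{21}$$

*Part c. A solution on the half line.* On $[0,1]$ or on a half line, define

$$\|f\|_\circ^2=\|f\|^2+\alpha\,\Omega_N(f),\qquad\|\varphi\|_*^2=\sum_{i\le r}\|\varphi^{(i)}\|_\circ^2,$$

$$b(f,\varphi)=(f,\varphi)+\alpha\,\Omega_N\big(f,(-D)^r\varphi\big),$$

with all integrals taken over the interval in question. Then $|b(f,\varphi)|\le\|f\|_\circ\|\varphi\|_*$.

On $[0,\infty)$, integration by parts expresses $b(f,\varphi)$ as $(f,\Delta(D)\varphi)$ plus $N$ boundary terms. These are $f^{(i)}(0)$, $i<N$, times linear functionals of $\varphi$. Consider the real solutions of $\Delta(D)\varphi=0$ that belong to the zeros with $\operatorname{Re}z<-\gamma$. By (20), some such solution $\varphi\ne0$ annuls all $N$ functionals. For this $\varphi$,

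$$b(f,\varphi)=0\quad\text{whenever }e^{-\gamma t}f\in H^N(0,\infty). \tag{22}$$

Fix $1<s'<s$. For $l=1,2,3$ choose a Gevrey cutoff $\chi_l$, equal to $1$ on $[0,(2l-1)/7]$ and to $0$ beyond $2l/7$, with $|\chi_l^{(i)}|\le C^{i+1}(i!)^{s'}$.

Multiplication by $\chi_l$ is bounded in both of our norms, uniformly in $N$ and $\alpha$. In case (a) this holds because $\Omega$ is equivalent to the square of the $H^p$ norm. In case (b) it follows from Leibniz's rule and Young's inequality, since

$$\binom ji\Big(\frac{m_j}{m_{j-i}}\Big)^{1/2}\le C^i(i!)^{-s}.$$

*Part d. Decay of this solution.* Extend $\varphi_1=(1-\chi_1)\varphi$ by zero to the real line. Let $\Phi(\xi)$ be the unitary Fourier transform of $e^{\gamma t}\varphi_1$, and put $z=-\gamma+i\xi$. Define $f_1$ by requiring $e^{-\gamma t}f_1$ to have the transform $\Delta(z)\Phi(\xi)/(1+\alpha P(|z|))$. Then $e^{-\gamma t}f_1$ is a real Schwartz function. Parseval's equality gives

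$$A^2\equiv\int_{\mathbb R}e^{-2\gamma t}\Big(f_1^2+\alpha\sum_{j\le N}m_j(f_1^{(j)})^2\Big)dt=\int_{\mathbb R}\frac{|\Delta\Phi|^2}{1+\alpha P(|z|)}\,d\xi=b(f_1,\varphi_1).$$

By (22), the last member equals $-b(f_1,\chi_1\varphi)$. Since $\chi_1$ vanishes beyond $2/7$, we get $A\le e^{2\gamma/7}\|\chi_1\varphi\|_*$.

By (21), the norm $\|\varphi_1\|_*$, computed with the weight $e^{2\gamma t}$ in all its integrals, is at most $Ck^{r+1}A$. The function $1-\chi_2$ is supported in $t\ge3/7$, where $\varphi=\varphi_1$. Put $\psi=\chi_2\varphi\neq0$, and note that $\chi_1\varphi=\chi_1\psi$. We conclude that

$$\|(1-\chi_2)\varphi\|_*\le C\delta\|\psi\|_*,\qquad\delta=k^{r+1}e^{-\gamma/7}. \tag{23}$$

*Part e. Conclusion.* Let $u=(-D)^r\psi$ on $[0,1]$, so that $K^*u=\psi$. We have $\|\psi\|_*\le C\|u\|_\circ$. Indeed, $\|\psi^{(i)}\|\le\|u\|$ for $i\le r$. The higher derivatives are controlled by the $H^p$ equivalence in case (a), and by $m_{j+1}\le Cm_j$ in case (b).

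For $f\in H^N(0,1)$, (22) gives

$$(Kf,u)+\alpha\,\Omega_N(f,u)=b(\chi_3f,\psi)=-b\big(\chi_3f,(1-\chi_2)\varphi\big).$$

Hence, by (23),

$$|(Kf,u)+\alpha\,\Omega_N(f,u)|\le C\delta\|f\|_\circ\|u\|_\circ. \tag{24}$$

Take first $f=u$. Since $\|K\|\le1$ and $\delta\to0$, we get $\|u\|_\circ\le2\|u\|$ for large $k$.

Now suppose that $R=(K+\alpha B_N)^{-1}$ exists, and take $f=Ru$. The left side of (24) is then $\|u\|^2$. As in Lemma 1, $\|f\|_\circ\le C(1+\|R\|)\|u\|$. Thus $1\le C\delta(1+\|R\|)$, which implies (19). Q.E.D.

**6. Summary.** For first and second derivatives, the simplified equation (4) may be used with any smoothing norm (2). From the third derivative on, the norm decides whether it may be used at all. Every norm of finite order fails, and so does every norm of index greater than $2$. Every norm of index at most $1$ succeeds. Among the norms that have an index, these are exactly the ones whose condition is bounded by a power of $|\ln\alpha|$.

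From her estimates for (3), Cullum inferred that an exponential norm brings no advantage when the singular values of $K$ decay polynomially. For (4) the situation is different. Although the singular values of (1) decay polynomially, passing from a norm of finite order to an exponential norm turns a divergent family into a convergent one when $r\ge3$. As in [1], our error bounds require $\Omega(f_0)<\infty$, so for these norms the desired solution must be analytic.

For $r\ge3$ and $1<s\le2$, Theorem 5 excludes a logarithmic bound on the condition but does not settle convergence. That range remains open.
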